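# The Second-Order Cost of On-Line Estimation of Autoregressive Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recursive likelihood procedures are efficient to first order. We determine how many observations an on-line procedure must nevertheless waste, as a function of its memory. The model is a stable $AR(m)$ process with a known, smooth, positive innovation density having all moments, and the quadratic risk is averaged over a smooth prior. A procedure is any randomised, time-varying machine that reads the current observation and its regressors, keeps one of $O(t^b)$ states, and reports an estimate at every time $t$.

If $(3m+j)/2<b<(3m+j+1)/2$ for an integer $j\ge0$, the optimal coefficient $c$ in the risk $m/n+c\,n^{-2}\log n$ is the averaged sum of all but the $j$ largest eigenvalues of the statistical curvature operator. Consequently, the memory threshold for wasting only a bounded number of observations is $\frac{3m+1}{2}\log_2t$ bits for Gaussian innovations, and $\frac{m(m+7)}{4}\log_2t$ bits for every other density in the class. The eigenvalue formula is also proved for smooth i.i.d. models with non-singular scores.

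**Keywords:** Deficiency, Finite memory, Recursive likelihood procedures, Second-order efficiency, Statistical curvature, Stochastic approximation

## 1 Introduction

In 1925, Fisher [7] proposed comparing efficient estimators by the information they lose. The work of Rao [16] and Efron [5] showed that, in regular one-parameter families, the maximum likelihood estimator (MLE) asymptotically loses the equivalent of $\gamma^2$ observations, where $\gamma$ is the statistical curvature. The multiparameter theory is given in [1].

In general the MLE must revisit all the data whenever an observation arrives. Recursive likelihood procedures avoid this. Their first-order efficiency goes back to [17], [12] and [6]. Sharia [18] proposed truncated procedures of this kind for $AR(m)$ processes and proved their efficiency for $m=1$. Multidimensional asymptotic linearity is established in [19], and a recent transfer of first-order risk from batch to on-line estimators is given in [14].

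The motivation in [18] is that a procedure can discard the data and still be as good as the estimator it imitates. First-order theory tests this only roughly, since it cannot detect the loss of $o(n)$ observations. It also does not say whether the normalising matrix, stored alongside the estimate, is needed.

This paper answers both questions for stable autoregressions, under the smoothness and moment conditions of Section 2 and for a risk averaged over a prior. The loss is measured by the deficiency [11], that is, the number of observations wasted out of $n$. With $O(t^b)$ memory states at time $t$, the results are as follows.

- For $m<b<3m/2$, the best polynomial growth exponent of the deficiency is $3-2b/m$.
- For $3m/2<b<(3m+1)/2$, the best deficiency is an explicit multiple of $\log n$. For $m=1$ it is the prior mean of $\gamma^2\log n$. The truncated recursive likelihood procedure attains it after a bias correction.
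- Each further $\frac12\log_2t$ bits removes exactly one eigenvalue of the curvature operator from the coefficient of $\log n$.
- This operator has rank one for Gaussian innovations and full rank $m(m+1)/2$ otherwise. So outside the Gaussian case, bounded deficiency costs as much memory as maintaining the whole observed information matrix.

The lower bounds assume nothing about the form of the updating rule.

The earlier work on memory that I know of concerns larger losses. A survey, mainly of time-invariant machines, is given in [3]. Hayashi and Tan [10] show that $\frac m2\log_2n$ bits suffice, to leading order, for an approximately sufficient statistic computed off-line. Braverman, Garg and Zamir [4] locate the bias at which testing a coin begins to require polynomially many states. Closest to our setting, Wu, Wang and Deng [20] bound the Fisher information retained by a streaming estimator of a Gaussian mean. Their information bound is not restrictive at the memory sizes considered here. I am not aware of an earlier second-order lower bound for on-line estimators.

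Section 2 contains the definitions and a heuristic explanation. Sections 3 and 4 give the lower bounds and the procedures that attain them, and Section 5 treats special cases. Proofs are in Appendix A and auxiliary results in Appendix B.

## 2 On-line procedures, deficiency and curvature

Consider the process

$$X_t=\theta^T\mathbf X_{t-1}+\xi_t,\qquad \mathbf X_t=(X_t,\dots,X_{t-m+1})^T,\qquad \mathbf X_0=0. \tag{2.1}$$

The parameter lies in the open set $\Theta\subset\mathbb R^m$ on which the companion matrix $\mathsf A$ has spectral radius less than one. The following conditions are assumed throughout.

**(G)** The $\xi_t$ are i.i.d. with mean zero, variance $\sigma^2$, finite moments of all orders, and a known density $g>0$. The function $\psi=-g'/g$ is infinitely differentiable, and it and each of its derivatives grow at most polynomially.

**(W)** The prior density $w$ is continuously differentiable, has compact support $K\subset\Theta$, and satisfies $\int|\nabla w|^2/w<\infty$.

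Write $\mathbf Y_t=(X_t,\mathbf X_{t-1})$, and let $\bar E$ denote expectation for the stationary version of (2.1). The score and the information are

$$\ell_t(\vartheta)=\mathbf X_{t-1}\psi(X_t-\vartheta^T\mathbf X_{t-1}),\qquad I(\theta)=i_g\Sigma,$$

where $i_g=E\psi^2(\xi_1)=E\psi'(\xi_1)$ and $\Sigma=\bar E\,\mathbf X_t\mathbf X_t^T$. An omitted parameter argument is the true value $\theta$.

An **on-line procedure with $W_t$ states** is a recursion

$$M_t=\phi_t(M_{t-1},\mathbf Y_t,\zeta_t),\qquad \hat\theta_t=f_t(M_t), \tag{2.2}$$

in which $M_0$ is constant and $M_t$ takes at most $W_t$ values, with $W_t$ non-decreasing. The maps $\phi_t$ and $f_t$ are arbitrary measurable functions. The randomisers $\zeta_t$ are i.i.d. and independent of the data. We write $\mathcal F_t$ for the $\sigma$-field generated by the data and randomisers up to time $t$. As in [18], the time $t$ and the regression pair $\mathbf Y_t$ are inputs. Only $M_t$ counts as memory.

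Define

$$R_n=\int E_\theta\big\{(\hat\theta_n-\theta)^TI(\theta)(\hat\theta_n-\theta)\big\}\,w(\theta)\,d\theta,\qquad D_n=n^2\Big(R_n-\frac mn\Big).$$

Since $m/(n-k)\approx m/n+mk/n^2$, the deficiency is $D_n/m$. Without a memory restriction the optimal $D_n$ is bounded above and below, by Lemma A.1 and Theorem 4.1.

We now define the curvature. Let $\mathbb S$ be the space of symmetric $m\times m$ matrices with the Frobenius inner product. Its dimension is $d=m(m+1)/2$. The normalised score and centred Hessian are

$$s_t=I^{-1/2}\ell_t,\qquad h_t=I^{-1/2}(\nabla\ell_t+I)I^{-1/2}.$$

The process $\tilde h_t=h_t+G(\mathbf X_t)-G(\mathbf X_{t-1})$ is a martingale difference, where

$$G(x)=-i_gI^{-1/2}\sum_{k\ge0}\mathsf A^k(xx^T-\Sigma)(\mathsf A^k)^T\,I^{-1/2}. \tag{2.3}$$

Let $\mathcal R:\mathbb R^m\to\mathbb S$ be the regression map $\mathcal Ru=\bar E\{\tilde h_t\,s_t^Tu\}$, and put

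$$\nu_t=h_t-\mathcal Rs_t,\qquad \tilde\nu_t=\tilde h_t-\mathcal Rs_t,\qquad \mathcal C(\theta)=\bar E\{\tilde\nu_t\otimes\tilde\nu_t\}.$$

The **curvature operator** $\mathcal C$ is thus the long-run covariance of the part of the observed information that the score does not explain. Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be its eigenvalues, and set

$$\Lambda_j=\int\sum_{i>j}\lambda_i(\theta)\,w(\theta)\,d\theta,\qquad j\ge0 .$$

For $m=1$, $\lambda_1$ is Efron's $\gamma^2$, normalised per observation.

Here is a heuristic explanation of the results. The recursive likelihood procedure

$$\vartheta_t=\vartheta_{t-1}+t^{-1}I(\vartheta_{t-1})^{-1}\ell_t(\vartheta_{t-1}) \tag{2.4}$$

evaluates the $t$-th score at a point that is wrong by about $t^{-1/2}$, and never evaluates it again. The part of the resulting error that cannot be repaired later is $\nu_tI^{1/2}(\vartheta_{t-1}-\theta)$. It contributes a variance of about $t^{-1}\operatorname{tr}\mathcal C$, and these contributions add up to a logarithm.

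Rounding errors are smaller than this if $\vartheta_t$ is stored to precision $o(t^{-3/2})$, which takes about $t^{3m/2}$ states. Recording one coordinate of $\sum_{s\le t}\nu_s$ allows one component of the error to be repaired, and multiplies the number of states by about $t^{1/2}$. The main task is to show that no other use of the memory does better.

## 3 Lower bounds

**Theorem 3.1** *Assume (G) and (W). Consider an on-line procedure with $W_t$ states such that $\sup_t tR_t<\infty$.*

**(i)** *If $0\le j<d$ and $W_t=o(t^{(3m+j+1)/2})$, then*

$$\liminf_{n\to\infty}\frac{D_n}{\log n}\ge\Lambda_j .$$

**(ii)** *If $W_t=O(t^b)$ with $m<b<3m/2$, then $\liminf_n D_n/n^{3-2b/m}>0$.*

**Remark 3.2** The condition $\sup_t tR_t<\infty$ says that a root-$t$ consistent estimate is available at all times. If it fails, then $\limsup D_n/n=\infty$. Hence both conclusions hold for every procedure with the stated memory if $\liminf$ is replaced by $\limsup$.

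## 4 Procedures attaining the bounds

Choose smooth functions $B_1,\dots,B_j:\Theta\to\mathbb S$, the directions of curvature to be recorded. Let $\nu_t(\vartheta)$ be the function of $\mathbf Y_t$ obtained by putting $\vartheta$ in place of $\theta$ throughout the definition of $\nu_t$. Define

$$v_t(\vartheta)=I(\vartheta)^{-1}\ell_t(\vartheta),\qquad a_t(\vartheta)=\big(\langle B_i(\vartheta),\nu_t(\vartheta)\rangle\big)_{i\le j},$$

$$N(\vartheta,z)=I(\vartheta)^{-1/2}\Big(\sum_{i\le j}z_iB_i(\vartheta)\Big)I(\vartheta)^{1/2},\qquad \mathcal P=\mathrm{Id}-\sum_{i\le j}B_i\otimes B_i .$$

Starting from $Z_0=0$ and any $\vartheta_0$, consider the procedure

$$\vartheta_t=\Phi_{U_t}\Big(\vartheta_{t-1}+\frac1t\Big[\mathrm{Id}+\frac1tN(\vartheta_{t-1},Z_{t-1})\Big]v_t(\vartheta_{t-1})\Big)+\varepsilon_t, \tag{4.1}$$

$$Z_t=\Phi_{V_t}\big(Z_{t-1}+a_t(\vartheta_{t-1})\big)+\varepsilon_t', \tag{4.2}$$

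$$\hat\theta_t=\vartheta_t-\beta(\vartheta_t)\,\frac{\log t}{t}. \tag{4.3}$$

Here $\Phi_U$ is the Euclidean projection on $U$, and $V_t=[-t^{1/2+\eta},t^{1/2+\eta}]^j$. Following [18], $U_t$ is a ball, here of fixed radius $\delta$, centred at an auxiliary estimator $\tilde\theta_t$. The terms $\varepsilon_t$ and $\varepsilon_t'$ are the errors of unbiased random rounding, in each coordinate, to adjacent points of the grids $t^{-\omega}\mathbb Z$ and $t^{-\eta}\mathbb Z$ respectively.

The function $\beta$ is given in (A.12). We extend $v_t,a_t,N$ and $\beta$ to all $\vartheta\in\mathbb R^m$ by a smooth cut-off equal to one near $K$. For $j=0$, (4.1) is a truncated and rounded version of (2.4).

**Theorem 4.1** *Assume (G) and (W), and let $0<\eta<1/10$. One can choose $\delta$ and $\tilde\theta_t$ so that (4.1)–(4.3), including the auxiliary estimator, is an on-line procedure with $O(t^{m\omega+j/2+(2j+1)\eta})$ states and the following properties.*

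**(i)** *If $\omega=3/2+\eta$, then*

$$D_n=c\log n+O\big(1+\sqrt{c\log n}\big),\qquad c=\int\operatorname{tr}(\mathcal{PCP})\,w\,d\theta .$$

**(ii)** *If $j=0$ and $1<\omega<3/2$, then $D_n=O(n^{3-2\omega})$.*

Together, the two theorems give the main result.

**Corollary 4.2** *Assume (G) and (W), and take infima over all on-line procedures with $O(t^b)$ states.*

**(i)** *If $(3m+j)/2<b<(3m+j+1)/2$ for an integer $j\ge0$, then*

$$\inf\ \limsup_{n\to\infty}\frac{D_n}{\log n}=\Lambda_j .$$

*The infimum is attained if $j=0$. If $j\ge d$, one can achieve $D_n=O(1)$.*

**(ii)** *If $m<b<3m/2$, then*

$$\inf\ \limsup_{n\to\infty}\frac{\log(1\vee D_n)}{\log n}=3-\frac{2b}m .$$

**Remark 4.3** At the boundary exponents $b=(3m+j)/2$ the optimal coefficient is in general not determined here. Also, the memory is spent on updating the estimate, not on writing it down. By Lemma A.1, an estimator with bounded values and bounded $D_n$ keeps $D_n$ bounded when rounded to mesh $1/n$, and it then takes only $O(n^m)$ values.

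## 5 Examples

Substituting $\mathbf X_t=\mathsf A\mathbf X_{t-1}+(\xi_t,0,\dots,0)^T$ in (2.3), and writing $\mathbf z=I^{-1/2}\mathbf X_{t-1}$, gives

$$\tilde h_t=-(\psi'(\xi_t)-i_g)\,\mathbf z\mathbf z^T-(\xi_t^2/\sigma^2-1)\,\mathrm{Id}-\xi_t\,\mathcal L\mathbf z \tag{5.1}$$

for a linear map $\mathcal L:\mathbb R^m\to\mathbb S$ depending on $\theta$.

### 5.1 Gaussian innovations

**Corollary 5.1** *Let $g$ be Gaussian and assume (W). Then $\lambda_1=2m$ and the other eigenvalues vanish. Every procedure with $o(t^{(3m+1)/2})$ states has $\limsup D_n/\log n\ge2m$. For every $b>(3m+1)/2$, some procedure with $O(t^b)$ states has $D_n=O(1)$.*

Thus for $3m/2<b<(3m+1)/2$ the optimal deficiency is asymptotically $2\log n$ observations, whatever the order and the prior. One additional scalar register makes it bounded.

### 5.2 Non-Gaussian innovations

**Corollary 5.2** *Assume (G) and (W), with $g$ not Gaussian. Then $\lambda_d(\theta)>0$ for all $\theta$. No procedure with $o(t^{m(m+7)/4})$ states has bounded $D_n$. For every $b>m(m+7)/4$, some procedure with $O(t^b)$ states has bounded $D_n$.*

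### 5.3 An explicit example: AR(1) with symmetric innovations

For $m=1$ the last term of (5.1) is $-2\theta X_{t-1}\xi_t/\sigma^2$. If $g$ is symmetric, the first two terms are orthogonal to it and to the score. Using $E\xi\psi(\xi)=1$, and writing $\kappa_4$ for the excess kurtosis of $\xi$, we obtain

$$\lambda_1(\theta)=\operatorname{Var}\Big(\frac{\psi'(\xi)}{i_g}+\frac{\xi^2}{\sigma^2}\Big)+\Big(2+\kappa_4\frac{1-\theta^2}{1+\theta^2}\Big)\operatorname{Var}\frac{\psi'(\xi)}{i_g}+\frac{4\theta^2}{1-\theta^2}\Big(1-\frac1{\sigma^2i_g}\Big).$$

With $O(t^b)$ states and $3/2<b<2$, the optimal deficiency is asymptotically $\log n\int\lambda_1w$. For non-Gaussian $g$ we have $\sigma^2i_g>1$, so $\lambda_1(\theta)\to\infty$ as $|\theta|\to1$.

### 5.4 Independent observations

Let $\mathbf Y_t$ now be i.i.d. Euclidean observations with a positive density $f(y,\theta)$, where $\theta$ ranges over an open set $\Theta\subset\mathbb R^m$. Put $\ell_t=\nabla\log f(\mathbf Y_t,\theta)$, $I=E_\theta\ell_t\ell_t^T$ and $G=0$, and keep the other definitions.

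**Theorem 5.3** *Assume (W), and suppose that:*

- *the family is identifiable, $f$ is infinitely differentiable in $\theta$, and $I(\theta)$ is positive definite;*
- *for each compact $K'\subset\Theta$ and each multi-index $\alpha\ge0$, every moment of $\sup_{\vartheta\in K'}|\partial^\alpha\log f(\mathbf Y_1,\vartheta)|$ is bounded over $\theta\in K'$;*
- *for each $\theta$, the law of some sum $\ell_1+\dots+\ell_l$ has a non-zero absolutely continuous part.*

*Then the conclusions of Theorems 3.1 and 4.1 and Corollary 4.2 hold.*

For example, the Cauchy location family has $\gamma^2=5/2$ (see [5]). With $O(t^b)$ states and $3/2<b<2$, its optimal on-line deficiency is asymptotically $\frac52\log n$.

## A Proofs

The symbols $\mathbb P$, $\mathbb E$ and $\|\cdot\|_p$ refer to the joint law of $\theta\sim w$, the data and the randomisers. A variable is $O_*(c_t)$ if, for every finite $p$, its $L^p(P^\theta)$ norm is at most $C_pc_t$ uniformly in $\theta\in K$. A quantity is *negligible* if it is $O(t^{-p})$ for every $p$.

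A function $F(y,\vartheta)$ is *regular* if it is smooth and it and all its derivatives are polynomially bounded in $y$, locally uniformly in $\vartheta$. We write $F_t=F(\mathbf Y_t,\theta)$, and call $F$ *centred* if $\bar EF_t=0$. Put

$$S^*_n=\sum_{t\le n}s_t,\qquad \rho_n=nI^{1/2}(\hat\theta_n-\theta)-S_n^*,\qquad \mathcal E_n=\mathbb E|\rho_n|^2 .$$

Thus $\rho_n$ is the normalised remainder in the asymptotic linearity of $\hat\theta_n$.

**Lemma A.1** *For any bounded estimator, $D_n=\mathcal E_n+O(1+\mathcal E_n^{1/2})$, with constants that do not depend on the estimator.*

**Proof** Let $\tilde S=\sum_{t\le n}\ell_t+\nabla w/w$. Integration by parts in $\theta$, as in the van Trees inequality [9], gives $\mathbb E(\hat\theta_n-\theta)^T\tilde S=m$. Also $\mathbb E\,\tilde S^TI^{-1}\tilde S=mn+O(1)$. Therefore

$$\mathbb E\big|\rho_n-I^{-1/2}\nabla w/w\big|^2=n^2R_n-2mn+mn+O(1)=D_n+O(1).$$

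The claim follows from (W). $\diamondsuit$

For a block of times $(a,n]$, put

$$\mathcal G=\sigma(\mathcal F_a,M_n,\mathbf X_n),\qquad F^\circ=F-E_\theta(F\mid\mathcal G),$$

$$e=e_{a,n}=(S_n^*)^\circ,\qquad H=\Big(\sum_{t\le n}h_t\Big)^\circ .$$

Terms with $t\le a$ do not contribute to $e$ or $H$.

**Lemma A.2** *If $n_0<\dots<n_k\le n$, then $\mathcal E_n\ge\sum_{i=1}^k\mathbb E|e_{n_{i-1},n_i}|^2$.*

**Proof** The process $(M_t,\mathbf X_t)$ is Markov. So, for fixed $\theta$, $E_\theta(\rho_n\mid\mathcal F_t)$ is a function of $(M_t,\mathbf X_t)$ minus $S_t^*$. The increment of this martingale over the $i$-th block is therefore a $\mathcal G$-measurable variable minus $S^*_{n_i}$. Its mean square is at least $E_\theta|e_{n_{i-1},n_i}|^2$, and the increments are orthogonal. $\diamondsuit$

The next lemma shows that failing to remember the Hessian forces a loss of information. It is an averaged counterpart of the Fisher–Rao formula, valid for arbitrary statistics.

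**Lemma A.3** *Along any sequence of blocks with $n\to\infty$ and $\mathbb E|e|^2=O(1)$,*

$$\mathbb E|e|^2\ge n^{-1}\mathbb E|H|^2-o(1).$$

**Proof** Write $S^*=S_n^*$, and let $\partial_i$ be the $i$-th component of $I^{-1/2}\nabla_\theta$. We use two rules:

$$\mathbb E\,\partial_iF=-\mathbb E\,F(S_i^*+r_i),\qquad \partial_i(F^\circ)=(\partial_iF)^\circ-E_\theta(F^\circ e_i\mid\mathcal G). \tag{A.1}$$

The first is integration by parts in $\theta$. In it, $r=r(\theta)\in L^2(w)$ does not depend on $n$.

The second follows by differentiating $E_\theta(F\mid\mathcal G)=E_{\theta_0}(Fp_\theta\mid\mathcal G)/E_{\theta_0}(p_\theta\mid\mathcal G)$, where $p_\theta$ is the likelihood ratio. We apply it only to sums $F$ of regular functions. For these, and for $F=1$, all $\theta$-derivatives of $Fp_\theta$ have locally bounded $L^1(P^{\theta_0})$ norms. By the Sobolev inequality their local suprema are integrable, which justifies the differentiation.

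By Lemma B.1, $S^*$, $H$ and $e$ are $O_*(\sqrt n)$. Interpolating with $\|e\|_2=O(1)$ gives $\|e\|_p=o(\sqrt n)$ for all $p$. Direct differentiation and (A.1) give

$$\partial_iS_k^*=-n\delta_{ik}+O_*(\sqrt n),\qquad \partial_ie_k=H_{ik}+O(|e|)-E_\theta(e_ie_k\mid\mathcal G),$$

$$\partial_iH=\Big(\sum_t\partial_ih_t\Big)^\circ-E_\theta(He_i\mid\mathcal G).$$

The first term in the last line is $O_*(\sqrt n)$, so $\|\partial_iH\|_p=o(n)$ for all $p$.

Apply the first rule to $F=(He)_i$ and sum over $i$. Since $H$ is orthogonal to $\mathcal G$-measurable variables, and $|\mathbb E\,r^THe|\le\|r\|_2\|H\|_4\|e\|_4=o(n)$, we obtain

$$\mathbb E|H|^2=-\mathbb E\,e^THS^*+o(n).$$

Applying it to $F=(H^2S^*)_i$ gives

$$\mathbb E|HS^*|^2=n\,\mathbb E|H|^2+o(n^2).$$

So the bounded sequence $V=n^{-1}\mathbb E|H|^2$ satisfies $V\le\|e\|_2\,(V+o(1))^{1/2}+o(1)$, which proves the lemma. $\diamondsuit$

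The following lemma shows that a memory which records the score accurately has room for only a limited number of running sums.

**Lemma A.4** *Let $\sup_ttR_t<\infty$. Let $F$ be a centred regular function with values in $\mathbb R^k$, whose long-run covariance $\Omega(\theta)$ has eigenvalues $\mu_1\ge\dots\ge\mu_k$. Let $1\le r\le k$. Consider a sequence of blocks with $n\to\infty$ and $a/n$ tending to a limit in $(0,1)$. Suppose that, for some $\varsigma_n>0$,*

$$\mathbb E|e|^2\le n\varsigma_n^2,\qquad \varsigma_n^mW_n=o(n^{(m+r)/2}). \tag{A.2}$$

*Then $T=\sum_{a<t\le n}F_t$ satisfies*

$$\mathbb E|T^\circ|^2\ge(n-a)\int\sum_{i\ge r}\mu_i\;w\,d\theta-o(n).$$

**Proof** Fix large numbers $l,L,J$, with $l>m$ an integer. Constants $C$ do not depend on these numbers or on $n$.

*Step 1: a finite Markov chain.* Divide $(a,n]$ into segments $(t_{i-1},t_i]$ of lengths $l_i\in[l,2l]$. Let $\mathcal K$ be generated by $\theta$, $\mathcal F_a$ and all the $\mathbf X_{t_i}$. Given $\mathcal K$, the segments are independent, and $(M_{t_i})$ is a Markov chain with a fixed starting state. Call a pair $x=(i,\text{state})$ a node. Let $p_x$ be its probability given $\mathcal K$, and let $E_x$ denote expectation given $\mathcal K$ and a visit to $x$.

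Let $\tau_i$ be the sum of $F_t$ over segment $i$, centred at its mean given $\mathcal K$, and let $C_i$ be its conditional covariance. Put $Y=\mathbb E(\sum_i\tau_i\mid\mathcal K,M_n)$. Given $\mathcal K$, the martingale $\mathbb E(Y\mid\mathcal K,\mathcal F_{t_i})$ is a function of the current node. Denote its increments by $\delta_i$. Define $\tau_i'$ and $\delta_i'$ in the same way, with $s_t$ in place of $F_t$. Since $\mathcal G\subset\sigma(\mathcal K,M_n)$, orthogonality gives

$$\sum_i\mathbb E|\tau_i-\delta_i|^2\le\mathbb E|T^\circ|^2,\qquad \sum_i\mathbb E|\tau_i'-\delta_i'|^2\le n\varsigma_n^2. \tag{A.3}$$

Also $\sum_i\mathbb E|\delta_i|^2=\mathbb E|Y|^2\le Cn$.

*Step 2: reduction to a singular value.* For a node $x$ at the start of segment $i$, let

$$A_x=E_x\big\{\delta_i\tau_i^T\,1(|\tau_i|\le L\sqrt l)\big\},$$

and let $\sigma_x$ be its $r$-th largest singular value. Let $Q$ project on the right singular vectors with indices $r,\dots,k$. Then $\operatorname{tr}(A_xQ)\le k\sigma_x$. By Ky Fan's inequality, $\operatorname{tr}(Q\Omega)\ge\mu_r+\dots+\mu_k$. Since $|\tau-\delta|^2\ge|Q\tau|^2-2\tau^TQ\delta$,

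$$E_x|\tau_i-\delta_i|^2\ge l_i(\mu_r+\dots+\mu_k)-k\|C_i-l_i\Omega\|-2k\sigma_x-2E_x\big\{|\delta_i||\tau_i|1(|\tau_i|>L\sqrt l)\big\}.$$

Multiply by $p_x$, sum over nodes, and take expectations. Since $\mathbb E|\tau_i|^4\le Cl^2$, the last term contributes at most $Cn/L$. By Lemmas B.1(c) and B.2(a) and dominated convergence in $\theta$, the second contributes at most $n(\epsilon_l+o(1))$, where $\epsilon_l\to0$ as $l\to\infty$. Thus

$$\mathbb E|T^\circ|^2\ge(n-a)\int\sum_{i\ge r}\mu_i\,w-n\Big(\epsilon_l+\frac CL+o(1)\Big)-2k\,\mathbb E\sum_xp_x\sigma_x. \tag{A.4}$$

*Step 3: most transitions have small probability.* Let $\Xi_i$ be the event that, for every $\varrho>0$, the conditional law of $\tau_i'$ given $\mathcal K$ assigns mass at most $J\varrho^m$ to the ball of radius $\varrho$ around the realised value. By Lebesgue's differentiation theorem, these events exhaust the absolutely continuous part of that law as $J\to\infty$. So Lemmas B.1(c) and B.2(b) give

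$$\lim_{J\to\infty}\limsup_n\max_i\mathbb P(\Xi_i^c)\le\epsilon_l',\qquad \epsilon'_l\to0\text{ as }l\to\infty .$$

Let $P'(x,x')$ be the conditional probability of moving from $x$ to $x'$ while both $\Xi_i$ and $|\tau_i'-\delta_i'|\le J\varsigma_n$ hold. Given $\mathcal K$, the pair $(x,x')$ determines $\delta_i'$, and $\tau_i'$ is independent of $x$. Hence

$$P'(x,x')\le\kappa:=J(2J\varsigma_n)^m .$$

Put $q_{x'}=\sum_xp_xP'(x,x')\le p_{x'}$. By (A.3) and Chebyshev's inequality,

$$\mathbb E\sum_x(p_x-q_x)\le1+\sum_i\mathbb P(\Xi_i^c)+n/J^2. \tag{A.5}$$

*Step 4: few nodes are relevant to a given $\theta$.* Let $\mathcal N$ be the set of nodes whose reported estimate is within $J/\sqrt n$ of $\theta$. Since $w$ is bounded, $\mathbb E\,\#\mathcal N\le CJ^mn^{1-m/2}W_n$. Since $tR_t$ is bounded, $\mathbb E\sum_{x\notin\mathcal N}p_x\le Cn/J^2$. Taking $\alpha=n^{m/2}/(J^{m+1}W_n)$, we obtain

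$$\mathbb E\sum_xq_x1(q_x<\alpha)\le Cn/J. \tag{A.6}$$

*Step 5: conclusion.* Let $\Pi_x$ project on the first $r$ left singular vectors of $A_x$. For every $u$,

$$\sigma_x|\Pi_xu|\le|A_x^Tu|\le L\sqrt l\;E_x|u^T\delta_i| .$$

Apply Lemma B.3 conditionally on $\mathcal K$. By (A.2),

$$\mathbb E\sum_x\sigma_xq_x1(q_x\ge\alpha)\le CL\sqrt l\,(\kappa/\alpha)^{1/r}\sqrt n=o(n).$$

For the remaining weights $p_x-q_x1(q_x\ge\alpha)$, use the Cauchy–Schwarz inequality, (A.5), (A.6), and the bound $\mathbb E\sum_xp_x\sigma_x^2\le CL^2ln$. Letting $n\to\infty$ and then $J\to\infty$ gives

$$\limsup_n n^{-1}\,\mathbb E\sum_xp_x\sigma_x\le CL\sqrt{\epsilon_l'} .$$

Insert this in (A.4), let $l\to\infty$, and then let $L\to\infty$. $\diamondsuit$

**Proof of Theorem 3.1** (i) Fix $\epsilon\in(0,1)$, and consider the blocks with endpoints $n_i=\lceil(1-\epsilon)^{-i}\rceil$ for large $i$. We claim that

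$$\liminf_i\mathbb E|e_{n_{i-1},n_i}|^2\ge\epsilon\Lambda_j. \tag{A.7}$$

It suffices to consider a subsequence along which $\mathbb E|e|^2$ is bounded. Along it, (A.2) holds with $\varsigma_n=Cn^{-1/2}$ and $r=m+j+1$.

Take $F_t=(cs_t,\nu_t)$ with $c^2\ge\max_K\lambda_1$. Its long-run covariance is $c^2\mathrm{Id}\oplus\mathcal C$, so $\sum_{i\ge r}\mu_i=\sum_{i>j}\lambda_i$. Moreover,

$$\mathbb E|T^\circ|^2=c^2\mathbb E|e|^2+\mathbb E|H-\mathcal Re|^2=\mathbb E|H|^2+O(\sqrt n).$$

Lemma A.4 gives $n^{-1}\mathbb E|H|^2\ge\epsilon\Lambda_j-o(1)$, and Lemma A.3 gives (A.7). By Lemma A.2,

$$\liminf_n\frac{\mathcal E_n}{\log n}\ge\frac{\epsilon\Lambda_j}{-\log(1-\epsilon)} .$$

Let $\epsilon\to0$ and apply Lemma A.1.

(ii) Otherwise, by Lemma A.1, $\mathcal E_n=o(n^{3-2b/m})$ along a subsequence. By Lemma A.2, the blocks $(\lfloor n/2\rfloor,n]$ then satisfy (A.2) with $\varsigma_n=o(n^{1-b/m})$ and $r=m$. Lemma A.4 with $F_t=s_t$ gives $\mathcal E_n\ge\mathbb E|e|^2\ge n/2-o(n)$. This is a contradiction, since $3-2b/m<1$. $\diamondsuit$

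**Proof of Theorem 4.1** Write $\Delta_t=\vartheta_t-\theta$. Uniformly on $K$, we have $\bar E\,v_t(\theta+u)=-u+O(|u|^2)$. Choose $\delta$ so that $u^T\bar E\,v_t(\theta+u)\le-\frac78|u|^2$ for $|u|\le2\delta$.

*Step 1: the auxiliary estimator.* The Kullback–Leibler divergence rate between two parameters is continuous, and positive off the diagonal. Hence there are $c>0$ and a finite net in $K$ with the following property. For each $\theta\in K$, some net point has divergence at most $c$ from $\theta$, while all net points farther than $\delta/2$ from $\theta$ have divergence at least $3c$.

In the epoch $(2^i,2^{i+1}]$, use the first $l=\lceil2^{i\eta'}\rceil$ observations to accumulate the log-likelihood at each net point. Clip each term at $\pm l$ and round it to a multiple of $c/4$. Record the maximiser. For small $\eta'$ this uses $O(t^\eta)$ states. By Lemma B.1(b), the maximiser is within $\delta/2$ of $\theta$ except with negligible probability.

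During each epoch, let $\tilde\theta_t$ move linearly from the maximiser of the last epoch but one to that of the last epoch. Then $\tilde\theta_t$ is bounded, $|\tilde\theta_t-\tilde\theta_{t-1}|\le C/t$, and $P^\theta(|\tilde\theta_t-\theta|>\delta/2)$ is negligible. The count of states follows from the ranges and meshes of $\vartheta_t$ and $Z_t$.

*Step 2: a preliminary rate.* The increments of $\vartheta_t$ and of $Z_t/t$ are $O_*(1/t)$, and the matrix in square brackets in (4.1) tends uniformly to the identity. Fix an integer $p\ge2$, and put $u_t=E_\theta|\Delta_t|^{2p}$ and $k=\lceil\log^2t\rceil$.

Except with negligible probability, $\theta\in U_t$, so the projection does not increase the distance to $\theta$. Expand the $2p$-th power. Since rounding is unbiased and $\omega>1$, the terms of order two and higher are at most $Ct^{-2}u_{t-1}^{1-1/p}+Ct^{-2p}$.

In the linear term, replace $\vartheta_{t-1}$ and the matrix by their values $k$ steps earlier. Apply Lemma B.1(a) and the choice of $\delta$, and then change back. By Hölder's inequality, each replacement costs at most $Ct^{-1}(k/t)\{u_{t-1}^{1-1/p}+(k/t)^{2p-2}\}$. Thus, for large $t$,

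$$u_t\le\Big(1-\frac{3p}{2t}\Big)u_{t-1}+\frac{Ck}{t^2}u_{t-1}^{1-1/p}+\frac Ct\Big(\frac kt\Big)^p\le\Big(1-\frac{5p}{4t}\Big)u_{t-1}+\frac{C'}t\Big(\frac kt\Big)^p,$$

by Young's inequality. It follows that $(t/k)^pu_t$ is bounded, that is,

$$\Delta_t=O_*(t^{-1/2}\log t). \tag{A.8}$$

In particular, the projection in (4.1) acts with negligible probability, and its displacement is negligible in every $L^p$.

If $j=0$, Taylor's formula now gives

$$t\Delta_t-(t-1)\Delta_{t-1}=v_t+(\nabla v_t+\mathrm{Id})\Delta_{t-1}+t\varepsilon_t+O_*(t^{-1}\log^2t).$$

The function $\nabla v_t+\mathrm{Id}$ is centred. By (B.1),

$$n\Delta_n=\sum_{t\le n}v_t+\sum_{t\le n}t\varepsilon_t+O_*(\log^3n).$$

For $\omega<3/2$ the second sum is a martingale with mean square $O(n^{3-2\omega})$. Together with Lemma A.1, this proves (ii). From now on, $\omega=3/2+\eta$.

*Step 3: two identities.* The equation $E_\vartheta\{\tilde\nu_t(\vartheta)\mid\mathbf X_{t-1}\}=0$ holds for all $\vartheta$. Differentiating it shows that $\bar E\,\nabla\tilde\nu_t$ is minus the covariance of $\tilde\nu_t$ with the score, which is zero. The derivative of $G(\mathbf X_t)-G(\mathbf X_{t-1})$ also has stationary mean zero. Hence

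$$\bar E\,\nabla\nu_t=0,\qquad \bar E\,\nabla a_t=0. \tag{A.9}$$

Put $n_t=I^{-1/2}\nu_tI^{1/2}$. By the definitions of $v_t$ and $\nu_t$, there is a bilinear map $\Gamma$, smooth in the parameter, such that

$$(\nabla v_t+\mathrm{Id})u=n_tu+\Gamma[u,v_t]. \tag{A.10}$$

Differentiate (A.10) in a direction $z$ and take $\bar E$. By (A.9), $\bar E\,\nabla^2v_t[u,z]=-\Gamma[u,z]$. In particular, $\Gamma$ is symmetric.

*Step 4: the registers.* Let $Z_t^*=\sum_{s\le t}(a_s(\vartheta_{s-1})+\varepsilon_s')$. By Taylor's formula, (A.8), (A.9) and (B.1), $Z_t^*=O_*(\sqrt t)$.

Clipping moves each coordinate towards zero. Considering the last time a coordinate was at most $1$, or at least $-1$, gives

$$|Z_t|_\infty\le1+2\max_{s\le t}|Z_s^*|_\infty=O_*(t^{1/2+\eta/2}).$$

So clipping at time $t$ has negligible probability, and $Z_t=Z_t^*+O_*(1)=O_*(\sqrt t)$.

*Step 5: the second-order expansion.* Write $\equiv$ for equality up to terms whose partial sums are $O_*(1)$. The following terms are $\equiv0$:

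- terms that are $O_*(t^{-1-c})$, and martingale differences that are $O_*(t^{-1/2-c})$, for some $c>0$;
- terms $F_tb_{t-1}$, where $F$ is centred and regular, and $b_{t-1}$ is either $1/t$ or a quadratic form in $(\Delta_{t-1},Z_{t-1}/t)$.

The second case follows from (B.1), since $b_t=O_*(t^{-1+2\eta})$ and its increments are $O_*(t^{-3/2+\eta})$.

Abbreviate $\Delta=\Delta_{t-1}$, $d_t=\Delta_t-\Delta_{t-1}$ and $N_t=N(\theta,Z_t)$. Expanding (4.1) and (4.2) gives

$$td_t=v_t+\nabla v_t\Delta+t^{-1}N_{t-1}v_t+t\varepsilon_t+O_*(t^{-1+2\eta}),$$

$$N_t-N_{t-1}=N(\theta,\,a_t+\nabla a_t\Delta+\varepsilon_t')+O_*(t^{-1+2\eta}).$$

Carry the first expansion one order further, replace the coefficients of the quadratic terms by their means, and use (A.10). This yields

$$t\Delta_t-(t-1)\Delta\equiv v_t+n_t\Delta+\Gamma[\Delta,v_t]-\tfrac12\Gamma[\Delta,\Delta]+t^{-1}N_{t-1}(v_t-\Delta). \tag{A.11}$$

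Most of these terms telescope. By the symmetry of $\Gamma$,

$$\begin{aligned}\tfrac t2\Gamma[\Delta_t,\Delta_t]-\tfrac{t-1}2\Gamma[\Delta,\Delta]&=\tfrac12\Gamma[\Delta,\Delta]+\Gamma[\Delta,td_t]+\tfrac t2\Gamma[d_t,d_t]\\&\equiv\Gamma[\Delta,v_t]-\tfrac12\Gamma[\Delta,\Delta]+\tfrac1{2t}\bar E\,\Gamma[v_t,v_t].\end{aligned}$$

By (A.9),

$$\begin{aligned}N_t\Delta_t-N_{t-1}\Delta&=N_{t-1}d_t+(N_t-N_{t-1})\Delta+(N_t-N_{t-1})d_t\\&\equiv t^{-1}N_{t-1}(v_t-\Delta)+N(\theta,a_t)\Delta+t^{-1}\bar E\{N(\theta,a_t)v_t\}.\end{aligned}$$

For $B\in\mathbb S$ write $B^\perp=I^{-1/2}(\mathcal PB)I^{1/2}$. Then $n_t-N(\theta,a_t)=\nu_t^\perp$, and (B.1) gives

$$\nu_t^\perp\Delta\equiv\tilde\nu_t^\perp\Delta+t^{-1}\bar E\{G(\mathbf X_t)^\perp v_t\}.$$

Define the smooth function

$$\beta(\theta)=\bar E\big\{G(\mathbf X_t)^\perp v_t-N(\theta,a_t)v_t-\tfrac12\Gamma[v_t,v_t]\big\}. \tag{A.12}$$

Summing (A.11), we obtain

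$$n\Delta_n=\sum_{t\le n}v_t+\sum_{t\le n}\tilde\nu_t^\perp\Delta_{t-1}+\beta(\theta)\log n+\tfrac n2\Gamma[\Delta_n,\Delta_n]+N_n\Delta_n+O_*(1). \tag{A.13}$$

*Step 6: the risk.* By (A.8) and (A.13), $n\Delta_n=\sum_{t\le n}v_t+O_*(\log^2n)$. Hence $\Delta_n=O_*(n^{-1/2})$, and

$$E_\theta\{I^{1/2}\Delta_t\Delta_t^TI^{1/2}\}=t^{-1}\mathrm{Id}+O(t^{-5/4}).$$

The two quadratic terms in (A.13) are therefore $O_*(1)$. With the correction (4.3), we get

$$\rho_n=\sum_{t\le n}(\mathcal P\tilde\nu_t)I^{1/2}\Delta_{t-1}+O_*(1).$$

The sum is a martingale. In its mean square, the matrix $(\mathcal P\tilde\nu_t)^2$ may be replaced by its stationary mean at a total cost $O(1)$, by the second rule of Step 5. That mean has trace $\operatorname{tr}(\mathcal{PCP})$. So the mean square of the martingale is $\operatorname{tr}(\mathcal{PCP})\log n+O(1)$, uniformly on $K$. Integrate against $w$ and apply Lemma A.1. $\diamondsuit$

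**Proof of Corollary 4.2** The lower bounds follow from Theorem 3.1 and Remark 3.2, and from Lemma A.1 if $j\ge d$. For the upper bounds, take $\eta$ small in Theorem 4.1.

If $j=0$, then $c=\Lambda_0$. If $j\ge d$, use a fixed orthonormal basis $B_1,\dots,B_d$ of $\mathbb S$, which gives $c=0$. Otherwise, choose measurable orthonormal eigenvectors for $\lambda_1,\dots,\lambda_j$ and mollify them. The mollified functions are bounded and converge almost everywhere, so $c\to\Lambda_j$. For (ii), take $\omega=(b-\eta)/m$ and let $\eta\to0$. $\diamondsuit$

**Proof of Corollaries 5.1 and 5.2** If $g$ is Gaussian, the first term of (5.1) vanishes, the second is orthogonal to the score, and the third is linear in the score. Hence $\tilde\nu_t=-(\xi_t^2/\sigma^2-1)\mathrm{Id}$. The only non-zero eigenvalue of $\mathcal C$ is $2m$, with eigenvector $B_1=\mathrm{Id}/\sqrt m$. Apply Theorem 3.1 and Remark 3.2 with $j=0$, and Theorem 4.1 with this $B_1$.

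If $g$ is not Gaussian, then $\psi'$ is not constant. For $0\ne B\in\mathbb S$, the variable $\langle B,\tilde\nu_t\rangle$ is a polynomial in $\mathbf z$ with quadratic part $-(\psi'(\xi_t)-i_g)\mathbf z^TB\mathbf z$. In the stationary regime $\mathbf z$ has a density and is independent of $\xi_t$, so this variable is not almost surely zero. Thus $\lambda_d>0$ and $\Lambda_{d-1}>0$. Since $(3m+d)/2=m(m+7)/4$, the result follows from Theorem 3.1 with $j=d-1$ and Corollary 4.2. $\diamondsuit$

**Proof of Theorem 5.3** Omit $\mathbf X_t$ from all conditioning. Call a function regular if it is smooth in $\vartheta$ and its $\vartheta$-derivatives satisfy the moment condition of the theorem. The Sobolev argument in Lemma A.3 permits differentiation under expectations, so $I$, $\mathcal R$ and $\beta$ are smooth and $E_\theta\nabla\ell_t=-I$.

Beyond this, the proofs above use the model only through Lemmas B.1 and B.2 and the positivity of the Kullback–Leibler divergence. Positivity is identifiability. Lemma B.1 holds with $G_F=0$ and no mixing errors, and Lemma B.2(a) holds exactly. Lemma B.2(b) holds because the singular mass of a convolution is at most the product of the singular masses. $\diamondsuit$

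## B Auxiliary results

The first lemma collects standard facts. The use of the Poisson equation in stochastic approximation follows [2].

**Lemma B.1** *Let $F$ be regular. Uniformly for $\theta\in K$ and $\vartheta$ in a compact set, the following hold with some $\rho<1$.*

**(a)** $\big|E_\theta\{F(\mathbf Y_{t+s},\vartheta)\mid\mathcal F_t\}-\bar EF(\mathbf Y_1,\vartheta)\big|\le C\rho^s(1+|\mathbf X_t|)^C$ *for $s\ge1$.*

**(b)** *If $F$ is centred, there is a polynomially bounded $G_F$ such that $\tilde F_t=F_t+G_F(\mathbf X_t)-G_F(\mathbf X_{t-1})$ is a martingale difference. Any sum of $l$ consecutive $F_t$ is $O_*(\sqrt l)$. For any adapted process $b_t$,*

$$\sum_{t\le n}F_tb_{t-1}=\sum_{t\le n}\tilde F_tb_{t-1}+\sum_{t\le n}G_F(\mathbf X_t)(b_t-b_{t-1})+G_F(\mathbf X_0)b_0-G_F(\mathbf X_n)b_n. \tag{B.1}$$

**(c)** *The law of $\mathbf X_{t+s}$ given $\mathbf X_t=x$ is within $C\rho^s(1+|x|)$ of the stationary law in total variation.*

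**Proof** Two solutions of the autoregression driven by the same innovations approach each other geometrically, and all moments of $\mathbf X_t$ are bounded. This gives (a).

For (b), take $G_F(x)=\sum_{s\ge1}E_\theta(F_s\mid\mathbf X_0=x)$, and use Burkholder's inequality and summation by parts.

For (c), we have $\int|g'|<\infty$, so the $m$-step transition law is Lipschitz in its starting point in total variation. Use common innovations for the first $s-m$ steps. $\diamondsuit$

**Lemma B.2** *Fix $\theta$, let the process be stationary, and let $l\to\infty$.*

**(a)** *For a centred regular $F$ with long-run covariance $\Omega$,*

$$l^{-1}\operatorname{Cov}\Big(\sum_{t=1}^lF_t\,\Big|\,\mathbf X_0,\mathbf X_l\Big)\to\Omega\quad\text{in }L^1.$$

**(b)** *The expected mass of the singular part of the law of $\sum_{t=1}^ls_t$ given $(\mathbf X_0,\mathbf X_l)$ tends to zero.*

**Proof** (a) Deleting the first and last $\lceil\sqrt l\rceil$ terms changes the sum by $O_*(l^{1/4})$. By Lemma B.1(c), the joint law of $\mathbf X_0$, the remaining sum and $\mathbf X_l$ is within $o(1)$ of the product of its marginals in total variation. The sum divided by $\sqrt l$ has bounded moments of all orders. Its conditional mean therefore tends to zero in $L^2$, and its conditional second moment tends to $\Omega$ in $L^1$.

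(b) Given the endpoints, $(X_1,\dots,X_{l-m})$ has a density. For $1\le t\le l-m$, the derivative $c_t\in\mathbb R^m$ of the sum with respect to $X_t$ is a fixed continuous function of $X_{t-m},\dots,X_{t+m}$.

Suppose $u^Tc_t=0$ almost surely for some $u\ne0$. Since $g>0$, this function vanishes identically. Then $u^T\sum s_t$ is determined by the endpoints, which contradicts (a). So the support of $c_t$ spans $\mathbb R^m$. By ergodicity, $c_1,\dots,c_{l-m}$ span $\mathbb R^m$ with probability tending to one. On this event the sum is a submersion, and a submersion maps absolutely continuous measures to absolutely continuous measures. $\diamondsuit$

The last lemma says that a martingale moving in $r$ directions cannot be carried by a few heavy states, and that small transition probabilities force still more states. It is in the spirit of Krylov's occupation estimates [13] and of the mass-movement bounds in [15] and [8]. The proof is a direct coupling with a Gaussian vector.

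**Lemma B.3** *Consider a time-inhomogeneous Markov chain with finite state spaces, finitely many steps and a fixed starting state. For nodes $x=(\text{time},\text{state})$, let $p_x$ be the probability of visiting $x$, and let $P(x,x')$ be the transition probabilities. Suppose an $\mathbb R^k$-valued function of the nodes is a martingale along the chain. Let $Y$ be its final value and $\delta_x$ its increment from $x$.*

*Let $0\le P'(x,x')\le\min\{P(x,x'),\kappa\}$, and put $q_{x'}=\sum_xp_xP'(x,x')$. Suppose that for each non-final node there are $c_x\ge0$ and an orthogonal projection $\Pi_x$ of rank $r$ such that $E|u^T\delta_x|\ge c_x|\Pi_xu|$ for all $u$. Then, summing over non-final nodes,*

$$\sum_xc_x\,q_x^{1+1/r}\le32\,r\sqrt k\;\kappa^{1/r}\,(E|Y|^2)^{1/2}.$$

**Proof** Discard nodes with $p_x=0$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$. For each $z\in\mathbb R^k$ we construct, forwards in time, a chain with transitions

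$$P_z(x,x')=P(x,x')\{1+f_x(z)b_x(x')\}$$

and visiting probabilities $\pi_x(z)$. The functions will satisfy

$$|f_x|,|b_x|\le1,\qquad \int f_x\pi_x\,d\gamma=0,\qquad \sum_{x'}P(x,x')b_x(x')=0 .$$

Then $P_z$ is a transition kernel, and $\int\pi_x\,d\gamma=p_x$ by induction.

Suppose the construction is complete before the time of $x$. If $q_x=0$, take $f_x=b_x=0$. Otherwise put

$$\pi_x'(z)=\sum_{x_0}\pi_{x_0}(z)P'(x_0,x)\{1+f_{x_0}(z)b_{x_0}(x)\}.$$

Then $0\le\pi_x'\le\min(\pi_x,2\kappa)$ and $\int\pi_x'\,d\gamma=q_x$.

Let $\bar z$ be the mean of the probability measure $\pi_x\gamma/p_x$. Let $o_1,\dots,o_r$ be an orthonormal basis of the range of $\Pi_x$, and put $\varrho=(q_x/4\kappa)^{1/r}$. The set $\{\max_i|o_i^T(z-\bar z)|\le\varrho\}$ has $\gamma$-measure at most $\varrho^r$. Its $\pi_x'\gamma$-measure is therefore at most $q_x/2$. Hence, for some $i$,

$$\int|o_i^T(z-\bar z)|\,\pi_x\,d\gamma\ge\frac{\varrho q_x}{2r}.$$

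Let $f_x$ be one half of $\operatorname{sign}o_i^T(z-\bar z)$, centred under $\pi_x\gamma/p_x$, and put $u_x=\int zf_x\pi_x\,d\gamma$. Then

$$|\Pi_xu_x|\ge o_i^Tu_x\ge\frac{\varrho q_x}{4r}.$$

Let $b_x$ be one half of $\operatorname{sign}u_x^T\delta_x$, centred under $P(x,\cdot)$. Since $E\delta_x=0$,

$$u_x^TE(b_x\delta_x)=\tfrac12E|u_x^T\delta_x|\ge\frac{c_x\,q_x^{1+1/r}}{32\,r\,\kappa^{1/r}}. \tag{B.2}$$

Under $P_z$, the mean of $Y$ is its starting value plus $\sum_x\pi_x(z)f_x(z)E(b_x\delta_x)$. Take the inner product with $z$ and integrate against $\gamma$. The sum of the left sides of (B.2) is then the mean of $z^TY$ when $z\sim\gamma$ and the chain follows $P_z$. Under this joint law $Y$ has its original distribution. By the Cauchy–Schwarz inequality, the mean is at most $\sqrt k\,(E|Y|^2)^{1/2}$. $\diamondsuit$
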